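# On Relaxing Metric Information in Linear Temporal Logic Without Fresh Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furia and Spoletini remove the *next* and Pnueli operators from LTL formulas with polynomial overhead, using translations that add fresh letters and preserve satisfiability. This paper studies the cost, in formula length, of preserving equivalence instead.

For *next*, the cost is superlinear. A stutter-invariant formula of size $O(k)$ over $k$ letters, with no nested *next*, has no equivalent of size below $k^{3/2}$ built from negation, conjunction, and *until*.

For Pnueli operators with unary constants, direct expansion is exponential, but no exponential lower bound holds. Every formula of size $n$ has an equivalent of size $2^{O(\log^4 n)}$ in LTL with *next*. For qualitative formulas with the qualitative Pnueli operators, *next* can be avoided too, over words in which a designated letter marks every change.

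## 1 Introduction and motivation

Linear temporal logic (LTL) measures time with the *next* operator $\mathsf X$. Its *qualitative* fragment has only *until* and cannot detect repetitions of a state. Furia and Spoletini [FS09] build their study of metric information on two polynomial translations into this fragment.

- The first [FS09, Section 4] eliminates *next*. It names subformulas by fresh letters, and adds a letter $s$ that switches whenever the state changes.
- The second [FS09, Section 5.1] eliminates *qualitative extended Pnueli operators*, which require a sequence of events to meet given deadlines. It adds quadratically many more letters for each operator.

Both translations preserve satisfiability, but their output is not equivalent to their input. It cannot be negated, or substituted in a larger specification, in place of the original. The present paper asks how far the translations can be strengthened toward equivalence.

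The first result (Theorem 3) is a lower bound. The property "at the first change of state, some letter becomes true" has a formula of size $O(k)$ over $k$ letters. It has a qualitative formula of size $O(k)$ if the marker $s$ is supplied. Without the marker, every qualitative formula for it has at least $k^{3/2}$ occurrences of letters. As in [FS09], connectives other than $\neg$ and $\wedge$ are abbreviations.

The second result (Theorem 8) limits the possible lower bounds for Pnueli operators. Even the simple operator $\mathsf X\phi\vee\mathsf X\mathsf X\phi$ uses its argument twice, so expanding nested occurrences takes exponential space. Nevertheless, with unary constants, all extended Pnueli operators and bounded *until* operators can be eliminated in size $2^{O(\log^4 n)}$, with no fresh letters and with *next* allowed in the output. Over words marked by $s$, the second translation above therefore needs none of its additional letters, at the price of quasi-polynomial size.

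On the technical side, the lower bound adapts the shrinkage method for Boolean formulas to *until*. The upper bound rests on a redundancy property of nested operators. In every short interval there is a position whose truth value is fixed by nearby information, or is forced to equal that of its neighbor. One such position per interval makes the second copy of an argument unnecessary.

Neither bound is shown to be tight; Section 5 states the gaps.

**Outline.** Section 2 fixes notation. Section 3 proves the lower bound. Section 4 eliminates the Pnueli operators. Section 5 concludes.

### 1.1 Related work

Qualitative formulas are stutter-invariant [Lam83]. Peled and Wilke [PW97] showed that every stutter-invariant LTL formula has a qualitative equivalent, and Etessami [Ete00] reduced the size of their translation. To our knowledge, no superlinear lower bound for this problem was known. Succinctness gaps for temporal logics are often proved with automata [Mar03] or formula-size games [AI03]. Section 3 instead follows the restriction method of Subbotovskaya [Sub61]. Her argument needs two additions here: a way to simplify *until* with a constant argument, and a replacement for her normal form, which fails in temporal logic.

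Hirshfeld and Rabinovich [HR04] studied Pnueli operators over dense time. The discrete and qualitative versions come from [FS09]. We know of no earlier subexponential bound on the length of equivalent LTL formulas.

The work closest to Section 4 concerns evaluating a formula on one finite word. Kuhtz and Finkbeiner [KF12] observed that a path of a formula gives a monotone planar circuit, and combined this with tree contraction. Bundala and Ouaknine [BO14] extended the approach to metric temporal logic. We borrow this circuit view, and use the parallel algorithm for such circuits [Yan91, LMS09]. Lemma 10 is in the spirit of the interval arguments for these circuits [Gol80, DC89]. Those algorithms give Boolean formulas that grow with the length of the word. The task here is to obtain one temporal formula for all infinite words.

## 2 Definitions

### 2.1 LTL formulas

Formulas over a finite set $\mathcal P$ of letters follow the grammar
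$$\phi ::= p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathsf U\,\phi\mid\mathsf X\phi .$$
The symbols $\top,\bot,\vee,\Rightarrow,\Leftrightarrow,\mathsf F,\mathsf G$ are the usual abbreviations. The *size* $|\phi|$ counts the nodes of the syntax tree, so repeated subformulas count repeatedly. A formula is *qualitative* if it has no $\mathsf X$.

A word is a map $w:\mathbb N\to2^{\mathcal P}$. The semantics is standard: $\alpha\,\mathsf U\,\beta$ holds at $x$ iff $\beta$ holds at some $y\ge x$ and $\alpha$ holds throughout $[x,y)$. Two formulas are *equivalent* if they agree at position $0$ of every word. All operators look only forward, so equivalent formulas agree at every position.

### 2.2 Stuttering

A position $x$ is a *non-stuttering step* (nss) if $w(x)\ne w(x+1)$ or $w$ is constant from $x$ on. A word is *stutter-free* if all its positions are nss. Deleting the other positions of $w$ gives a stutter-free word $w^\natural$. A formula is *stutter-invariant* if it agrees on $w$ and $w^\natural$ for all $w$.

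Let $\mathrm{succ}(x)=y+1$, where $y$ is the first nss with $y\ge x$. For $s\in\mathcal P$, a word is *$s$-marked* if $s$ changes value whenever $w(x)\ne w(x+1)$.

### 2.3 Pnueli operators

For $\ell\ge1$, the formula $\mathsf{exPn}^{d;\langle d_1,\dots,d_\ell\rangle}(\phi_1,\dots,\phi_\ell)$ holds at $x$ iff there are integers
$$0=e_0<e_1<\dots<e_\ell\le d,\qquad e_i-e_{i-1}\le d_i,$$
such that each $\phi_i$ holds at $x+e_i$. A bound $d_i=*$ imposes no constraint. When all $d_i$ are $*$, this is the ordinary Pnueli operator $\mathsf{Pn}^d_\ell$.

The qualitative operator $\mathsf{exqPn}$ of [FS09] is defined in the same way, with $\mathrm{succ}^{e_i}(x)$ in place of $x+e_i$. The bounded operator $\alpha\,\mathsf U_{[c,d]}\,\beta$ is *until* with the extra condition $x+c\le y\le x+d$.

$\mathrm{LTL}^+$ is LTL with $\mathsf{exPn}$ and $\mathsf U_{[c,d]}$. $\mathrm{LTL}(\mathsf U,\mathsf{exqPn})$ is qualitative LTL with $\mathsf{exqPn}$. All numerical constants are written in unary and count toward the size.

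**Proposition 1.** *Every $\mathrm{LTL}(\mathsf U,\mathsf{exqPn})$ formula is stutter-invariant.*

*Proof.* Let $\pi(x)$ be the number of nss before $x$. The map $\pi$ is non-decreasing and onto, $w^\natural(\pi(x))=w(x)$, and $\pi(\mathrm{succ}(x))=\pi(x)+1$. By structural induction, a formula holds at $x$ in $w$ iff it holds at $\pi(x)$ in $w^\natural$. ∎

### 2.4 Planar circuits

A *monotone planar circuit* is an acyclic directed planar graph whose sources carry truth values and whose other nodes are AND or OR gates. Section 4 uses the following result.

**Proposition 2** ([Yan91]; see also [LMS09]). *Evaluating a given node of a monotone planar circuit is in $\mathrm{NC}^3$. Hence, for circuits with $N$ nodes, the value is given by a Boolean formula of size $2^{O(\log^3N)}$ in the bits that describe the circuit and its sources.*

## 3 A lower bound for reducing LTL to qualitative LTL

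For $k\ge1$, define
$$\Gamma_k\ \triangleq\ \Big(\bigwedge_{i=1}^k(p_i\Rightarrow\mathsf Xp_i)\Big)\ \mathsf U\ \Big(\bigvee_{i=1}^k(\neg p_i\wedge\mathsf Xp_i)\Big).$$
It holds iff the word is not constant and some letter becomes true at the first change. Thus $\Gamma_k$ is stutter-invariant and has size $O(k)$.

**Theorem 3.** *Every qualitative formula over $p_1,\dots,p_k$ with the same stutter-free models as $\Gamma_k$ has at least $k^{3/2}$ occurrences of letters.*

**Example 4.** $\Gamma_k$ is equivalent to the qualitative formula
$$\bigvee_i\Big(\neg p_i\wedge\bigwedge_j\big((p_j\,\mathsf U\,p_i)\vee(\neg p_j\,\mathsf U\,p_i)\big)\Big),$$
of size $O(k^2)$. If a fresh letter $s$ switches exactly when some $p_j$ does, the inner conjunction can be replaced by $(s\,\mathsf U\,p_i)\vee(\neg s\,\mathsf U\,p_i)$, and the size becomes linear. ◊

**Informal presentation.** Freeze one letter to a constant and simplify. The result still solves the same problem on the remaining letters. We show that some choice of letter and constant removes a fraction $3/(2k)$ of the formula.

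There are two obstacles. First, $\top\,\mathsf U\,\chi$ does not simplify. Appending a fixed suffix to all words makes it constant, and the property is insensitive to such a suffix. Second, the Boolean argument assumes that $p$ does not occur in $\chi$ within $p\wedge\chi$. This cannot be assumed here, because $\chi$ may refer to later values of $p$. We therefore count occurrences of a letter only up to a cap.

**Formal presentation.** A *finite-word formula* is built from letters, constants, $\neg$, $\wedge$, and two operators $\mathsf U^0,\mathsf U^1$. It is evaluated on nonempty finite words. The value of $\theta=\alpha\,\mathsf U^b\beta$ is given by
$$\theta(x)=\beta(x)\vee\big(\alpha(x)\wedge\theta(x+1)\big),$$
with value $b$ just beyond the last position.

For a nonempty word $v$, let $\psi/v$ be $\psi$ with every *until* labeled by its truth value at the start of $v$. By induction, $\psi/v$ holds at a position of $u$ iff $\psi$ holds at that position of $uv$. This also applies when $\psi$ is an ordinary qualitative formula and $v$ is infinite.

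A finite-word formula *detects rises over $Q$* if, for every word $u$ over the letters $Q$ with $u(0)\ne u(1)$, it holds on $u$ iff $u(1)\not\subseteq u(0)$. This property is preserved by passing to $\psi/v$. Substituting a constant for $q\in Q$ gives a formula that detects rises over $Q\setminus\{q\}$.

When describing the shape of a formula, we ignore negations. A subformula is then a constant, a *literal*, or a *gate* with two arguments. A *$p$-gate* has a literal of $p$ as an argument.

**Lemma 5.** *Each replacement below can be made inside a formula $\psi$ while preserving detection of rises. The rest of $\psi$ changes only in its until labels.*

1. *Any of $\bot\wedge\chi$, $\chi\wedge\bot$, $\top\,\mathsf U^b\chi$, $\chi\,\mathsf U^b\top$, $\chi\,\mathsf U^b\bot$ becomes a constant.*
2. *Any of $\top\wedge\chi$, $\chi\wedge\top$, $\bot\,\mathsf U^b\chi$ becomes $\chi$.*
3. *A gate on two literals of the same letter becomes a constant or a literal of that letter.*

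*Proof.* In items 1 and 2, only two cases are not plain equivalences.

Consider $\top\,\mathsf U^0\chi$. If no word satisfies $\chi$, the gate is equivalent to $\bot$. Otherwise choose $v$ satisfying $\chi$. In $\psi/v$ the gate has label $1$ and is equivalent to $\top$.

Consider $\chi\,\mathsf U^1\bot$. If every word satisfies $\chi$, the gate is equivalent to $\top$. Otherwise choose $v$ falsifying $\chi$. In $\psi/v$ the gate has label $0$ and is equivalent to $\bot$.

For item 3, conjunctions are immediate. For a literal $l$, the gate $l\,\mathsf U^bl$ is equivalent to $l$. The gate $l\,\mathsf U^b\neg l$ is equivalent to $\top\,\mathsf U^b\neg l$, which item 1 covers. ∎

A formula is *reduced* if none of these rules applies. Every gate of a reduced formula contains at least two distinct letters and no constants.

Fix a reduced $\psi$ that detects rises over $Q$. For each $q\in Q$ and $b\in\{0,1\}$, substitute $b$ for $q$ and apply the rules from the leaves upward, giving priority to item 1. Write $\chi^{q,b}$ for what an occurrence of a subformula $\chi$ becomes once it has been processed. Item 1 gives:

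> (K) If $\chi$ is a $q$-gate, then $\chi^{q,b}$ is constant for at least one $b$.

Let $\lambda(\chi)$ be the number of distinct letters in $\chi$. Define the *weight* $\mu_p$ to be $1$ on literals of $p$, and $0$ on other literals and on constants. For a gate $\chi$ with arguments $A,B$, put
$$\mu_p(\chi)=\begin{cases}\min\{\mu_p(A)+\mu_p(B),\ \lambda(\chi)\}&\text{if $\chi$ is a $p$-gate,}\\ \mu_p(A)+\mu_p(B)&\text{otherwise.}\end{cases}$$
Let $\mu=\sum_p\mu_p$. The weight $\mu_p(\chi)$ is positive iff $p$ occurs in $\chi$, and is at most the number of its occurrences.

A gate is *saturated for $p$* if it is a $p$-gate with $\mu_p(\chi)=\lambda(\chi)$. At every other gate, $\mu_p$ is additive.

**Lemma 6.** *Let $\chi$ be a gate of $\psi$ with arguments $A,B$.*

1. *For all $p,q,b$, we have $\mu_p(\chi^{q,b})\le\mu_p(A^{q,b})+\mu_p(B^{q,b})$ and $\mu_p(\chi^{q,b})\le\mu_p(\chi)$.*
2. *If $\chi$ is saturated for $p$, and $q\ne p$ occurs in $\chi$, then $\mu_p(\chi^{q,b})\le\mu_p(\chi)-1$ for both values of $b$.*
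3. *If $q$ occurs in $\chi$, then $\mu_p(\chi^{q,b})\le\mu_p(\chi)-1$ for some $b$ and some $p\ne q$.*

*Proof.* Up to negation and labels, $\chi^{q,b}$ is a constant, one of $A^{q,b},B^{q,b}$, or a gate on both. This gives the first inequality of item 1.

If $\chi$ is a $p$-gate and $p\ne q$, then $\chi^{q,b}$ is a constant, a literal, or a $p$-gate. Hence
$$\mu_p(\chi^{q,b})\le\lambda(\chi^{q,b})\le\lambda(\chi),$$
and the last inequality is strict if $q$ occurs in $\chi$. This proves item 2. It also proves the second inequality of item 1 by induction; the case $p=q$ is trivial.

Item 3 is proved by induction. If $\chi$ is a $q$-gate, use (K) and any other letter $p$ of $\chi$. Otherwise $q$ occurs in an argument that is a gate, and the induction hypothesis supplies $p$ and $b$ for that argument. If $\chi$ is saturated for $p$, apply item 2. If not, $\mu_p$ is additive at $\chi$, and item 1 carries the loss up to $\chi$. ∎

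**Lemma 7.** *Every gate $\chi$ of $\psi$ satisfies*
$$\sum_{q\in Q}\ \sum_{b\in\{0,1\}}\big(\mu(\chi)-\mu(\chi^{q,b})\big)\ \ge\ 3\mu(\chi).$$

*Proof.* If both arguments are gates, then $\mu$ is additive at $\chi$. The claim follows by induction and Lemma 6(1).

Otherwise $\chi$ is a $p$-gate for some $p$. Write $\mu,\mu_p,\lambda$ for their values at $\chi$. Expand the sum into the nonnegative terms $\mu_r(\chi)-\mu_r(\chi^{q,b})$, and divide them into three groups.

- The terms with $r=q$ total $2\mu$.
- The terms with $q=p$ and $r\ne p$ total at least $\mu-\mu_p$, by (K).
- The terms with $q\ne p$ and $r\ne q$ total at least $\mu_p$. Indeed, if $\chi$ is saturated for $p$, Lemma 6(2) gives $2(\lambda-1)\ge\lambda=\mu_p$. If it is not, Lemma 6(3) gives $\lambda-1\ge\mu_p$.

The three bounds add up to $3\mu$. ∎

*Proof of Theorem 3.* We first show that a reduced $\psi$ detecting rises over $k\ge1$ letters has $\mu(\psi)\ge k^{3/2}$. For $k=1$ this holds because $\psi$ is not constant.

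For $k\ge2$, every $\psi^{q,b}$ is reduced and detects rises over $k-1$ letters. In particular none is constant, so $\psi$ is a gate. By Lemma 7 and induction, one of the $2k$ choices of $(q,b)$ satisfies
$$(k-1)^{3/2}\le\mu(\psi^{q,b})\le\Big(1-\frac3{2k}\Big)\mu(\psi)\le\Big(1-\frac1k\Big)^{3/2}\mu(\psi).$$
This proves the claim.

A formula $\xi$ as in the theorem is equivalent to $\Gamma_k$, because both are stutter-invariant. So $\xi/\emptyset^\omega$ detects rises. Reducing it adds no occurrences of letters, and $\mu$ is at most their number. ∎

## 4 LTL with Pnueli operators

This section proves the following.

**Theorem 8.** *Let $\phi$ have size at most $n$, where $n\ge2$ and constants are unary.*

1. *If $\phi\in\mathrm{LTL}^+$, it has an equivalent LTL formula over the same letters, of size $2^{O(\log^4n)}$.*
2. *If $\phi\in\mathrm{LTL}(\mathsf U,\mathsf{exqPn})$ is interpreted over words on $\mathcal P$, it has an equivalent LTL formula over $\mathcal P$ of size $|\mathcal P|\cdot2^{O(\log^4n)}$.*
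3. *In the setting of item 2, for $s\in\mathcal P$, some qualitative formula over $\mathcal P$ of size $2^{O(\log^4n)}$ agrees with $\phi$ on all $s$-marked words.*

**Example 9.** Let $\Omega_0=r$ and $\Omega_{j+1}=p_j\,\mathsf U\,(q_j\wedge\neg\mathsf{Pn}^2_1(\Omega_j))$. Then $\Omega_m$ has size $O(m)$. Expanding $\mathsf{Pn}^2_1(\chi)$ as $\mathsf X\chi\vee\mathsf X\mathsf X\chi$ produces $2^m$ copies of $r$. The *until* operators make the truth of $\Omega_m$ depend on an unbounded prefix of the word. ◊

**Informal presentation.** View the truth values of a formula as an array $v$. Using one copy of the formula, an *until* can perform $v(x):=v(x)\vee v(x+1)$ on a definable set of pairwise nonadjacent positions. To perform this update everywhere, we must update each $x$ before $x+1$, which would take infinitely many rounds.

That ordering constraint disappears at $x$ if we know in advance that $v(x+1)$ is false, is true, or equals $v(x)$. We call such an $x$ a *break*. Along one path of the syntax tree, breaks occur in every short interval and can be recognized without evaluating $v$. Few rounds then suffice, and the path is translated without duplication. Only the subformulas hanging off the path are copied, and we choose the path so that each of them has at most half the size.

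The next four subsections give the detailed construction.

### 4.1 Chains and breaks

A *signal* is a map $\mathbb N\to\{0,1\}$; temporal operators act on signals in the evident way. A *chain* of height $m$ is a sequence of signals $v_0,\dots,v_m$ in which each $v_j$, for $j\ge1$, is one of
$$\neg v_{j-1},\qquad\alpha_j\,\mathsf U\,v_{j-1},\qquad(\alpha_j\wedge v_{j-1})\vee(\beta_j\wedge\mathsf Xv_{j-1}).$$
The third kind of step is a *local step*. The signals $v_0,\alpha_j,\beta_j$ are the *controls*.

Let $u_j$ be $v_j$ if an even number of the first $j$ steps are negations, and $\neg v_j$ otherwise. Each row $j\ge1$ then obeys one of two recurrences:
$$u_j(x)=f_{j,x}\big(u_{j-1}(x),\,u_j(x+1)\big),\tag{1}$$
$$u_j(x)=f_{j,x}\big(u_{j-1}(x),\,u_{j-1}(x+1)\big).\tag{2}$$
Recurrence (1) applies to *until* steps and (2) to the others. The function $f_{j,x}$ is a constant, a projection, AND, or OR, as determined by the controls at $x$.

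Fix a position $t$ and variables $z_0,\dots,z_m$. The *window at $t$* consists of Boolean functions $g_j(x)$ of these variables, for $x\le t$. Put $g_j(t)=z_j$. For $x<t$, let $g_0(x)$ be the constant $u_0(x)$, and define the other rows by (1) and (2).

Each $g_j(x)$ is monotone in $z_0,\dots,z_j$ and is determined by the controls on $[x,t)$. Substituting $z_i=u_i(t)$ for all $i$ gives $u_j(x)$. A window is a monotone planar circuit, since its wires are edges of a grid with at most one diagonal in each square.

For $0\le c\le m+1$, let $\tau^c$ be the assignment with $z_i=1$ iff $i\ge c$. The *tests* are these assignments and their complements $\bar\tau^c$. They include the all-zero and all-one assignments, so a monotone function that is constant on the tests is constant.

**Lemma 10.** *Fix a window at $t$ and a row $j$, and let $L=2m+2$.*

1. *If $g_j(x)$ and $g_j(x+1)$ agree on all tests, they are the same function.*
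2. *If $t\ge L$, there is an $x\in[t-L,t)$ such that $g_j(x+1)$ is constant or equals $g_j(x)$.*

*Proof.* For a nonconstant monotone function $g$, define two ranks in $\{0,\dots,m\}$:
$$r(g)=\max\{c:g(\tau^c)=1\},\qquad r^*(g)=\max\{c:g(\bar\tau^c)=0\}.$$
Both ranks of $z_i$ are $i$. Disjunction takes the maximum of $r$ and the minimum of $r^*$; conjunction does the opposite. Write $g\preceq h$ if both of the following hold:

- $r(g)<r(h)$, or $r(g)=r(h)$ and $g\ge h$ pointwise;
- $r^*(g)<r^*(h)$, or $r^*(g)=r^*(h)$ and $g\le h$ pointwise.

This relation is reflexive and transitive. Moreover,
$$g\preceq h\quad\text{implies}\quad g\preceq g\vee h\preceq h\ \text{ and }\ g\preceq g\wedge h\preceq h.\tag{3}$$
To check the first condition for $g\vee h$, note that it has the same $r$ as $h$ and is at least $h$. If its $r$ also equals $r(g)$, then $g\ge h$, so $g\vee h=g$. For the second condition, it has the same $r^*$ as $g$ and is at least $g$. If its $r^*$ also equals $r^*(h)$, then $g\le h$, so $g\vee h=h$. Conjunction is dual.

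Call a sequence of monotone functions *sorted* if its nonconstant members appear in $\preceq$ order. Two operations preserve this property.

- Replace a member $g$ by $f(g,h)$, where $h$ is its right neighbor and $f$ is monotone. The result is a constant, $g$, $h$, or a function covered by (3).
- If all members depend only on $z_0,\dots,z_{j-1}$, replace the last by $z_j$. Both its ranks exceed all the others.

Row $0$ is sorted. Under (1), row $j$ arises from row $j-1$ by replacing the last member and then updating from right to left. Under (2), it arises by updating from left to right and then replacing the last member. So every row is sorted.

For item 1, functions that agree on the tests are either the same constant, or both nonconstant with the same ranks. In the latter case, sortedness gives both $g_j(x)\ge g_j(x+1)$ and $g_j(x)\le g_j(x+1)$.

For item 2, suppose that the $2m+2$ functions at positions $t-L+1,\dots,t$ are all nonconstant. Along them, both ranks are non-decreasing, and $r+r^*$ takes at most $2m+1$ values. Two adjacent functions therefore have the same ranks, and are equal. ∎

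**Lemma 11.** *Let a chain of height $m\ge2$ have controls defined by LTL formulas of size at most $S$. For each $j$ there are LTL formulas $Z,O,E$ of size $2^{O(\log^3m)}S$ such that, on every word:*

1. *at any position $x$, they imply $v_j(x+1)=0$, $v_j(x+1)=1$, and $v_j(x+1)=v_j(x)$, respectively;*
2. *$Z\vee O\vee E$ holds somewhere in every interval of $L=2m+2$ positions.*

*Proof.* Let $Z$ hold at $x$ iff, for some $t\in[x+1,x+L]$, the function $g_j(x+1)$ of the window at $t$ is $0$ on all tests. Define $O$ in the same way with value $1$. Define $E$ by agreement of $g_j(x+1)$ with $g_j(x)$ on all tests. Exchange $Z$ and $O$ if $u_j=\neg v_j$.

By monotonicity and Lemma 10(1), each condition extends from the tests to all assignments. In particular it holds for $z_i=u_i(t)$, which gives item 1. Lemma 10(2) gives item 2.

Each condition combines $O(m^2)$ evaluations of monotone planar circuits with $O(m^2)$ nodes. Every bit describing these circuits depends on at most two control values in $[x,x+L)$. Apply Proposition 2, and express the value of a control $\alpha$ at $x+i$ by $\mathsf X^i\alpha$. ∎

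### 4.2 Eliminating the second copy

**Lemma 12.** *Under the assumptions of Lemma 11, every $v_j$ is defined by an LTL formula of size $2^{O(\log^3m)}S$.*

*Proof.* It suffices to express each step with one copy of the previous formula $v$ and additional material of size $2^{O(\log^3m)}S$. Only a local step $v'=(\alpha\wedge v)\vee(\beta\wedge\mathsf Xv)$ needs work.

Take $Z,O,E$ for $v$ from Lemma 11, and call $x$ a *break* if $B=Z\vee O\vee E$ holds there. For $1\le i<L$, the formula
$$D_i\ \triangleq\ \mathsf X^iB\wedge\bigwedge_{0\le c<i}\mathsf X^c\neg B$$
says that the first break at or after the current position is at distance $i$. Define
$$\theta_L\triangleq v,\qquad\theta_i\triangleq(D_i\wedge\beta)\ \mathsf U\ \big(\theta_{i+1}\wedge(\neg D_i\vee\alpha)\big).$$

We claim that $\theta_i$ equals $v'$ where this distance is at least $i$, and equals $v$ elsewhere. For $i=L$ this holds because every distance is below $L$. For smaller $i$, there are two cases.

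- If $D_i$ fails at $x$, then $\theta_i(x)=\theta_{i+1}(x)$.
- If $D_i$ holds at $x$, then $x+1$ has distance $i-1$. Hence $\theta_i(x+1)=v(x+1)$ and $\theta_{i+1}(x)=v(x)$. Unfolding the *until* once gives $\theta_i(x)=v'(x)$.

It remains to update the breaks. At a break, $\mathsf Xv$ has the same value as $(v\wedge E)\vee O$. Therefore $v'$ is defined by
$$\Big(\theta_1\wedge\big(\neg B\vee\alpha\vee(\beta\wedge E)\big)\Big)\vee(\beta\wedge O).$$
This formula contains $v$ once. The formulas $Z,O,E$ are built from the controls alone, so the rest has the required size. ∎

### 4.3 From Pnueli operators to chains

A relation $R\subseteq\{(x,y)\in\mathbb N^2:x\le y\le x+n\}$ is *closed* if it contains the componentwise minimum and maximum of any two of its pairs. Write $R(x)=\{y:(x,y)\in R\}$ and
$$(\Diamond_Rv)(x)=\bigvee_{y\in R(x)}v(y).$$

**Lemma 13.** *If $R$ is closed, then $\Diamond_Rv$ is obtained from $v$ by $n+2$ local steps. Their controls at $x$ are Boolean formulas, of size polynomial in $n$, in the statements $(x',y)\in R$ with $\max(0,x-n)\le x'\le x$. Up to translation, these formulas are the same for all $x\ge n$.*

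*Proof.* Let $\mathrm{Dom}$ and $\mathrm{Ran}$ be the two projections of $R$. Closure implies that $\min R(x)$ and $\max R(x)$ are non-decreasing on $\mathrm{Dom}$. Extend them to all positions by
$$a(x)=\max\big(\{x\}\cup\{\min R(x'):x'\le x,\ x'\in\mathrm{Dom}\}\big),$$
$$b(x)=\max\big(\{x\}\cup\{\max R(x'):x'\le x,\ x'\in\mathrm{Dom}\}\big).$$
Both functions are non-decreasing, and $x\le a(x)\le b(x)\le x+n$. Only positions $x'\ge x-n$ matter in their definitions.

For $x\in\mathrm{Dom}$ we have $R(x)=\mathrm{Ran}\cap[a(x),b(x)]$. Indeed, let $(x',y)\in R$ with $y$ in this interval. If $x'\le x$, take the maximum with $(x,a(x))$. Otherwise take the minimum with $(x,b(x))$. Either way the result is $(x,y)$.

Put $h_0=v\wedge\mathrm{Ran}$, and let $h_i(x)$ be the disjunction of $h_0$ over
$$I_i(x)=\big[\min(a(x),x+i),\ \min(b(x),x+i)\big].$$
Since $a$ and $b$ are non-decreasing,
$$I_{i+1}(x)=\begin{cases}I_i(x)&\text{if }b(x)\le x+i,\\ I_i(x+1)&\text{if }a(x)>x+i,\\ I_i(x)\cup I_i(x+1)&\text{otherwise.}\end{cases}$$
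So $h_{i+1}$ arises from $h_i$ by the local step in which $\alpha(x)$ is "$a(x)\le x+i$" and $\beta(x)$ is "$b(x)>x+i$". Finally, $\Diamond_Rv=\mathrm{Dom}\wedge h_n$.

Each control is defined by a bounded number of quantifiers over $O(n)$ nearby positions, which gives the stated formulas. ∎

**Lemma 14.** *Fix all arguments but one of an $\mathsf{exPn}$ or bounded until operator whose arity and constants are at most $n$. As a function of the remaining argument, the operator is a sequence of $O(n)$ chain steps. Their controls at $x$ are Boolean formulas of size $2^{O(\log^2n)}$ in the values of the fixed arguments on $[x-n,x+n]\cap\mathbb N$. Up to translation, these formulas are the same for all $x\ge n$.*

*Proof.* For $\mathsf{exPn}$, let the free argument $v$ have index $i$. Consider the tuples $(t_0,\dots,t_\ell)$ with
$$1\le t_j-t_{j-1}\le d_j,\qquad t_\ell-t_0\le d,$$
such that $\phi_j$ holds at $t_j$ for every argument $j\ne i$. These tuples are closed under componentwise minimum and maximum. Their projection $R$ onto $(t_0,t_i)$ is therefore closed, and the operator equals $\Diamond_Rv$. Membership of $(x,y)$ in $R$ is reachability in a layered graph with $O(n^2)$ vertices. Recursively splitting a path at its midpoint gives a Boolean formula of size $2^{O(\log^2n)}$.

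For $\sigma\,\mathsf U_{[c,d]}\,v$, let $R(x)$ consist of the $y\in[x+c,x+d]$ such that $\sigma$ holds throughout $[x,y)$. The operator equals $\Diamond_Rv$.

For $v\,\mathsf U_{[c,d]}\,\sigma$, let $e(x)$ be the first position in $[x+c,x+d]$ satisfying $\sigma$, or $x+d+1$ if there is none. Let $R(x)=[x,e(x))$. The operator is the conjunction of $\neg\Diamond_R\neg v$ with the control "$e(x)\le x+d$".

In the last two cases, $R(x)$ is a possibly empty interval with non-decreasing endpoints. So $R$ is closed, and membership has formulas of polynomial size. Lemma 13 now applies in every case. ∎

### 4.4 Translating whole formulas

*Proof of Theorem 8(1).* Keep $n$ fixed, and call a factor *small* if it is $2^{O(\log^3n)}$. A product of a bounded number of small factors is small.

Let $\chi$ be a subformula of $\phi$. Descend from its root to a letter, always entering a largest argument. Each *side argument*, meaning an argument not entered, has size at most $|\chi|/2$. Suppose that all side arguments have equivalent LTL formulas of size at most $S$, with $S\ge1$. We construct one for $\chi$ whose size is a small multiple of $S$.

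Read from the letter upward, the path is a chain of height $m=O(n^2)$:

- Negation and $\sigma\,\mathsf U\,v$ are chain steps.
- $\mathsf Xv$ and $\sigma\wedge v$ are local steps.
- $v\,\mathsf U\,\sigma$ is equivalent to $\mathsf F\sigma\wedge\neg(\neg\sigma\,\mathsf U\,(\neg v\wedge\neg\sigma))$, which takes five steps.
- Lemma 14 covers the remaining operators.

Add identity steps if necessary so that $m\ge2$.

The controls may look up to $n$ positions into the past, so we first shift the chain. For each control $\alpha$, the signal $x\mapsto\alpha(x+n)$ is defined by an LTL formula whose size is a small multiple of $S$. The signals $x\mapsto v_j(x+n)$ form a chain with these shifted controls. By Lemma 12, each value $v_j(n)$ is expressed at position $0$ by a formula whose size is a small multiple of $S$.

For each $x<n$, the control values at $x$ are also expressed at position $0$ within this bound. Now $u_m(0)$ is the value of $g_m(0)$ in the window at $t=n$, under the assignment $z_j=u_j(n)$. This window has polynomially many nodes. Substitute the formulas just obtained into the Boolean formula of Proposition 2. The result or its negation is equivalent to $\chi$, and its size is a small multiple of $S$.

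Side arguments halve in size, so the recursion has depth $O(\log n)$. The total size is $\big(2^{O(\log^3n)}\big)^{O(\log n)}=2^{O(\log^4n)}$. ∎

*Proof of Theorem 8(2) and (3).* On stutter-free words, $\mathsf{exqPn}$ and $\mathsf{exPn}$ coincide. Item 1 thus gives an LTL formula $\psi$ of size $2^{O(\log^4n)}$ that agrees with $\phi$ on these words.

For item 2, let $\epsilon=\bigwedge_{p\in\mathcal P}(p\Leftrightarrow\mathsf Xp)$. The formula $\nu=\neg\epsilon\vee\mathsf G\epsilon$ defines the nss. Replace each $\mathsf X\theta$ of $\psi$ by $\neg\nu\,\mathsf U\,(\nu\wedge\mathsf X\theta)$, which evaluates $\theta$ at $\mathrm{succ}(x)$. As in Proposition 1, the result holds on $w$ iff $\psi$ holds on $w^\natural$. It is therefore equivalent to $\phi$, and its size is $O(|\mathcal P|\,|\psi|)$.

For item 3, move every $\mathsf X$ of $\psi$ down to the letters, using that $\mathsf X$ distributes over $\neg$, $\wedge$, and $\mathsf U$. Each occurrence of a letter becomes $\mathsf X^jp$ with $j\le|\psi|$. Put
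$$c_1=s\wedge\mathsf F\neg s,\qquad c_0=\neg s\wedge\mathsf Fs,\qquad N_b\theta=c_b\,\mathsf U\,(\neg c_b\wedge\theta).$$
On a stutter-free $s$-marked word, $N_b$ acts as $\mathsf X$ wherever $s$ has value $b$ or the word has become constant. On such words, $\mathsf X^jp$ agrees with
$$(s\wedge N_1N_0N_1\cdots p)\vee(\neg s\wedge N_0N_1N_0\cdots p),$$
with $j$ operators in each disjunct. These replacements give a qualitative formula of size $O(|\psi|^2)$. If $w$ is $s$-marked then so is $w^\natural$, and Proposition 1 extends the agreement with $\phi$ to all $s$-marked words. ∎

## 5 Conclusion and future work

This paper examined what fresh letters contribute to the relaxation of metric information. Without them, eliminating *next* can increase the size from $n$ to $\Omega(n^{3/2})$, even when *next* is applied only to letters. Pnueli operators with unary constants, in contrast to what their expansion suggests, are at most quasi-polynomially more succinct than LTL.

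Three questions remain open.

- The shortest qualitative formula for $\Gamma_k$ has size between $k^{3/2}$ and $O(k^2)$. For Boolean formulas, Håstad [Hås98] raised the shrinkage exponent to $2$. Does this extend to formulas with *until*?
- Theorem 3 uses a growing set of letters and treats $\Leftrightarrow$ as an abbreviation. Does a superlinear bound hold without these conditions?
- Can the bound of Theorem 8 be made polynomial? Better formulas in Proposition 2 would lower the exponent, but the recursion over side arguments would still give only $n^{O(\log n)}$.
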